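# Convergence rates for B-spline density estimators with optimally placed knots on a bounded interval

Claude

*Autonomous unpublished manuscript*

We ask whether the edge effects of the nonnegative B-spline density estimator on $[0,1]$ can be removed by moving its knots instead of adding correction terms. For fixed order $m\ge n+2$ and nonrandom knots that are $m$-fold at the endpoints, we find the exact order of the smallest maximum mean integrated squared error of the $n$th derivative, over densities with $n+2$ bounded derivatives. For $n=0,1,2$ and sample size $N$, it is $N^{-4/5}$, $N^{-1/2}$, $N^{-1/5}(\log N)^{4/5}$ if $m\le 11$, and $N^{-4/5}$, $N^{-1/3}$, $1$ if $m\ge12$. For $n\ge3$ no choice gives uniform consistency, even if knots outside the interval are allowed.

*Keywords:* Boundary bias; Density derivatives; Knot placement; Splines

*AMS Subject Classifications:* 62G07, 41A15, 41A36

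## 1. Introduction

B-spline density estimates are attractive for large samples because one pass through the data reduces them to a short list of coefficients. The estimator of Gehringer and Redner [1], which extends to partitions of unity [2], also requires no linear system and always returns a probability density. Redner [3] found its rates of convergence on the line, together with those of its derivatives. Related estimators were studied by Ciesielski [4], and later work is surveyed by Kirkby *et al.* [5].

On a bounded interval the endpoints spoil these rates. Masri and Redner [6] restored them by adding signed correction terms. For a sufficiently smooth density, the $n$th derivative of their estimator has mean integrated squared error (MISE) of order $N^{-4/(2n+5)}$. The corrected estimate need not be nonnegative, however, and the correction coefficients grow quickly with the order. As an alternative still lacking a theory, they suggested multiple knots at the endpoints, with equal spacing inside. This resembles the beta kernel method of Chen [7]. The minimax behaviour of beta and gamma kernels, for the density itself, is treated in refs. [8, 9].

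The expected value of the uncorrected estimator is a positive spline operator of the type studied by Sablonnière [10], and its integrated form is the operator of Goodman and Sharma [11]. Marsden [12] studied the first two derivatives of Schoenberg's operator, for which the endpoints are also exceptional. We know of no earlier determination of the best rates over all knot sequences.

In this paper we free every knot and ask how much of the correction can be achieved by knot placement alone. For the density, all of it can. For the first two derivatives, with multiple end knots, the best rates depend on one explicit sequence, which is increasing only for orders up to 11. From the third derivative on, no knots suffice.

Section 2 introduces the estimator and this sequence. The main results are stated in section 3 and extended to exterior knots in section 4. The proofs occupy sections 5, 6 and 7 and two appendices, and section 8 contains a short discussion.

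## 2. The B-spline density estimator with arbitrary knots

Let $m\ge2$ and consider knots
$$t_{1-m}\le\dots\le t_0\le0<t_1\le\dots\le t_{K-1}<1\le t_K\le\dots\le t_{K+m-1}.$$
We call them *clamped* if $t_i=0$ for $i\le0$ and $t_i=1$ for $i\ge K$. Let $H$ be the length of the longest subinterval into which they divide $[0,1]$. Let $B_i$, $1\le i\le K+m-1$, be the B-spline of order $m$ with knots $t_{i-m},\dots,t_i$, normalized so that $\sum_iB_i=1$ on $[0,1]$. We call $t_{i-m+1},\dots,t_{i-1}$ its *inner knots*.

Given independent observations $X_1,\dots,X_N$ from a density $f$ on $[0,1]$, define
$$\hat f_N(x)=\frac1N\sum_{k=1}^N\mathcal K(x,X_k),\qquad \mathcal K(x,y)=\sum_i\frac{B_i(x)B_i(y)}{b_i},\qquad b_i=\int_0^1B_i .$$
For equally spaced knots this is the uncorrected estimator of ref. [6]. Its expected value is $Tf$, where
$$Tg=\sum_i\mu_i(g)B_i,\qquad \mu_i(g)=\frac1{b_i}\int_0^1gB_i .$$
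The kernel is symmetric and nonnegative, and it vanishes for $|x-y|>mH$. Moreover $T1=1$ and $\int Tg=\int g$. With $e_k(x)=x^k$, put
$$u_1=Te_1-e_1,\qquad u_2=Te_2-e_2,\qquad \varepsilon=u_1(0)=\int_0^1y\,\mathcal K(0,y)\,\mathrm dy .$$
Then $0<\varepsilon\le mH$.

For clamped knots, the $i$th B-spline coefficient of $u_1$ is
$$Lt_i\equiv\frac1{m+1}\sum_{j=0}^mt_{i-j}-\frac1{m-1}\sum_{j=1}^{m-1}t_{i-j},\tag{1}$$
and $\varepsilon=Lt_1=t_1/(m+1)$. To make $u_1$ constant near $0$, we therefore define $\tau_i=0$ for $i\le0$ and $L\tau_i=1/(m+1)$ for $i\ge1$. Equivalently,
$$\tau_1=1,\qquad \tau_{i+1}=\tau_{i-m}+\rho\,(\tau_i-\tau_{i-m+1})\quad(i\ge1),\qquad \rho=\frac{m+1}{m-1}.\tag{2}$$
Thus $\tau_i=\rho^{i-1}$ for $1\le i\le m$. For $m=3$ the sequence is $1,2,4,6,9,12,\dots$, and for $m=4$ it is $1,\frac53,\frac{25}9,\frac{125}{27},\frac{490}{81},\dots$.

Let $D(\theta)=\sin(m\theta/2)/\sin(\theta/2)$. By Rolle's theorem, $D$ has a critical point $\theta_k\in(2\pi k/m,\,2\pi(k+1)/m)$ for $k=1,\dots,m-2$, and $D(\theta_k)\neq0$. The following theorem is proved in Appendix A.

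**THEOREM 1** *For $i\ge0$,*
$$(m+1)(\tau_{i+1}-\tau_i)=3+\frac{6i}m+\sum_{k=1}^{m-2}\Big(\cos i\theta_k+\frac{\cot(\theta_k/2)}m\sin i\theta_k\Big).\tag{3}$$
*If $m\le11$, all these increments are positive. If $m\ge12$, then $\tau_{m+1}<\tau_m$.*

## 3. Assumptions and main results

We make the following assumptions throughout.

**ASSUMPTION 1** *The integers $n\ge0$ and $m\ge n+2$ are fixed. The knots may depend on $N$ but not on the data, and no knot in $(0,1)$ is repeated more than $m-n$ times.*

**ASSUMPTION 2** *For a fixed $M>1$, $f$ belongs to the class $\mathcal F_n$ of densities on $[0,1]$ with $\|f^{(j)}\|_\infty\le M$ for $0\le j\le n+2$.*

We write $\|\cdot\|$ for the norm of $L_2[0,1]$. The positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, do not depend on $N$ or on the knots. The *risk* of a knot sequence is
$$\sup_{f\in\mathcal F_n}E\|\hat f_N^{(n)}-f^{(n)}\|^2 .$$
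Let $R_n(N)$ be its infimum over all clamped knot sequences, of any length.

**THEOREM 2** *As $N\to\infty$, the exact order of $R_n(N)$ is as follows.*

| | $n=0$ | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|---|
| $m\le11$ | $N^{-4/5}$ | $N^{-1/2}$ | $N^{-1/5}(\log N)^{4/5}$ | $1$ |
| $m\ge12$ | $N^{-4/5}$ | $N^{-1/3}$ | $1$ | $1$ |

The rates are attained by explicit knots. For $n\ge1$ the lower bounds use only four fixed analytic densities, so further smoothness would not improve them. Good knots are also essentially unique near the boundary.

**THEOREM 3** *Suppose that the knots are clamped, and that either $n=1$ and the risk is $o(N^{-1/3})$, or $n=2$ and the risk tends to zero. Then $m\le11$, and $t_i/t_1\to\tau_i$ for every fixed $i$.*

Since $\tau_3=\rho^2\ne3$ for $m\ge3$, this has a consequence for the suggestion in ref. [6].

**COROLLARY 1** *With clamped knots that are equally spaced in the interior, the risk is at least $cN^{-1/3}$ for $n=1$ and is bounded away from zero for $n=2$.*

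## 4. Auxiliary results

We now allow knots outside $[0,1]$, so that B-splines may be truncated as in ref. [6]. Let $R_n^*(N)\le R_n(N)$ be the infimum of the risk over all knot sequences.

**THEOREM 4**

(a) *We have $R_1^*(N)\ge cN^{-1/2}$, $R_2^*(N)\ge cN^{-1/5}$, and $R_n^*(N)\ge c$ for $n\ge3$.*

(b) *If $n\ge3$, there are a linear and a quadratic density in $\mathcal F_n$ such that the larger of their two integrated squared biases tends to infinity whenever $H\to0$.*

(c) *If $m=4$, then $R_2^*(N)\asymp N^{-1/5}$.*

So for $m\le11$, exterior knots cannot improve any power of $N$ in Theorem 2. For cubic splines they do remove the logarithm.

## 5. Preliminary theorems and lemmas

For numbers $y_1\le\dots\le y_r$ with mean $\bar y$, write $S=\sum(y_j-\bar y)^2$ and $Z=\sum(y_j-\bar y)^3$. We use the differentiation and integration formulas for B-splines and three other standard facts [13, 14].

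**(F1)** The B-spline with knots $y_1,\dots,y_r$, scaled to be a density, has mean $\bar y$, variance $S/(r(r+1))$ and third central moment $2Z/(r(r+1)(r+2))$.

**(F2)** In an expansion of order $r+1$, the B-spline with inner knots $y_1,\dots,y_r$ has the coefficients
$$\bar y,\qquad \bar y^2-\frac S{r(r-1)},\qquad \bar y^3-\frac{3\bar yS}{r(r-1)}+\frac{2Z}{r(r-1)(r-2)}$$
in $e_1$, $e_2$, $e_3$ respectively, provided the degree is at most $r$.

**(F3)** The coefficient of that B-spline in a spline $g$ is bounded in absolute value by $C\max_{[y_1,y_r]}|g|$. For clamped knots, the squared coefficients, weighted by the lengths of the supports, have sum at most $C\|g\|^2$. Here $C$ depends only on the order.

The $i$th *window* of a sequence $(t_j)$ is $(t_{i-m+1},\dots,t_i)$. We denote its mean and its centred sums of squares and cubes by $\bar t_i$, $S_i$ and $Z_i$. Direct expansion gives
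$$S_i-S_{i-1}=(m^2-1)(\bar t_i-\bar t_{i-1})\,Lt_i .\tag{4}$$
For a spline $G$ of order $m+1$, let $\Lambda_i(G)$ be the coefficient of the B-spline whose inner knots form the $i$th window. The next lemma eliminates the exterior knots from the problem.

**LEMMA 1** *Let $n\ge1$, $m\le i<K$ and $U_k(x)=\int_0^xu_k$. Then*
$$\Lambda_i(U_1)=\frac{S_i}{m^2-1},\qquad \Lambda_i(U_2)=\frac{2\bar t_iS_i}{m^2-1}-\frac{4Z_i}{(m^2-1)(m^2-4)} .\tag{5}$$

*Proof* The window lies in $(0,1)$, so the integration formula gives
$$\Lambda_i\Big(\int_0^x\sum_jc_jB_j\Big)=\sum_{j\le i}b_jc_j .\tag{6}$$
Let $Y$ have the B-spline density whose knots form the window. The divided differences defining the $B_j$ telescope, so $\sum_{j\le i}B_j(x)=\Pr(Y>x)$ on $[0,1]$. Hence
$$\Lambda_i\Big(\int_0^xTg\Big)=\int_0^1g(x)\Pr(Y>x)\,\mathrm dx=E\int_0^Yg .$$
It follows that $(k+1)\Lambda_i(U_k)=EY^{k+1}-\Lambda_i(e_{k+1})$. Now apply (F1) and (F2) with $r=m$. ■

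The characteristic polynomial of $(m^2-1)L$ is
$$P(z)=(m-1)(1+z^m)-2\sum_{j=1}^{m-1}z^j=(1-z)\sum_{l=0}^{m-1}(m-1-2l)z^l .$$
At $z=e^{\mathrm i\theta}$ the last sum is a nonzero multiple of $D'(\theta)$. Counting degrees, the zeros of $P$ are a double zero at $1$ and the simple zeros $\zeta_k=e^{\mathrm i\theta_k}$. Also $L(i^2)=m/3$. So if $Lt_i$ is a positive constant from some index on, then eventually
$$t_i=\lambda\{(i+a)^2+a'+\omega_i\},\qquad \lambda>0,\qquad \omega_i=\sum_{k=1}^{m-2}c_k\zeta_k^i .\tag{7}$$
For $\tau$ this holds for all $i\ge0$, with $\lambda=3/(m(m+1))$. By (3), its $\omega$ is not identically zero when $m\ge3$.

In the next two lemmas $j$ runs over the $m$ points $-\frac{m-1}2,\dots,\frac{m-1}2$. Put $q_j=j^2-(m^2-1)/12$ and
$$\sigma_1=\sum j^2=\frac{m(m^2-1)}{12},\qquad \sigma_2=\sum q_j^2=\frac{m^2-4}{15}\,\sigma_1,\qquad \sigma_3=\sum q_j^3 .$$

**LEMMA 2** *Suppose that (7) holds, and let $v=i+a-(m-1)/2$. Then*
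$$Z_i=\lambda^3v^2\{12\sigma_2+2m(m^2-1)\bar\omega_i\}+O(i).$$
*The window mean $\bar\omega_i$ is a combination of the $\zeta_k^i$ whose coefficients are nonzero multiples of the $c_k$.*

*Proof* Write $w_j=\omega_{i-(m-1)/2+j}$. The centred entries of the window are $\lambda(2vj+q_j+w_j-\bar\omega_i)$, so
$$Z_i=12\lambda^3v^2\sum j^2(q_j+w_j-\bar\omega_i)+O(i),\qquad \sum j^2q_j=\sigma_2 .$$
Differentiating $D(\theta)\sin(\theta/2)=\sin(m\theta/2)$ twice gives $D''(\theta_k)=-\frac{m^2-1}4D(\theta_k)$. Since $D(\theta)=\sum e^{\mathrm ij\theta}$, this means that $\sum j^2w_j=\frac{m^2-1}4\,m\bar\omega_i$, and the formula follows. The last assertion holds because $D(\theta_k)\ne0$. ■

**LEMMA 3** *Let $m\ge3$, $0\le t_1\le t_2\le\cdots$ and $t_m>0$. Suppose that $S_i=\kappa\bar t_i$ for all $i\ge m$, where $\kappa>0$. Then $\bar t_i$ is strictly increasing, and there are no constants $A,A'$ with $Z_i=A\bar t_i+A'\bar t_i^{\,2}$ for all $i\ge m$.*

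*Proof* Since $S_i>0$, no window is constant, so $\bar t_i$ is strictly increasing. By (4), $Lt_i=\kappa/(m^2-1)$ for $i>m$, and hence (7) holds. We may rescale so that $\lambda=1$.

Suppose that $A$ and $A'$ exist. Lemma 2 gives $Z_i=O(i^2)$, so $A'=0$. It then shows that $\bar\omega_i$ converges. The $\zeta_k$ are distinct, of modulus one and different from $1$, so every $c_k$ is zero. Consequently
$$S_i=4\sigma_1v^2+\sigma_2,\qquad Z_i=12\sigma_2v^2+\sigma_3 .$$
These are proportional, which forces $\sigma_3=3\sigma_2^2/\sigma_1=\frac{(m+2)(m-2)}5\sigma_2$. But
$$\sigma_3\le\sigma_2\max_jq_j=\frac{(m-1)(m-2)}6\,\sigma_2,$$
which is strictly smaller. ■

## 6. Integrated squared bias

We first construct the knots. Fix a smooth $\phi$ with $\phi(x)=x^2$ on $[0,\frac14]$, $\phi(1-x)=1-\phi(x)$ and $\phi'>0$ on $(0,1)$. Fix a smooth $\chi$ equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$.

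The *plain knots* are $t_i=\phi(i/K)$ for $0\le i\le K$. For $m\le11$, the *adapted knots* are
$$t_i=\phi(i/K)+K^{-2}\chi(i/K)\,(\tau_i/\lambda-i^2),\qquad t_{K-i}=1-t_i\qquad(0\le i\le K/2).\tag{8}$$
Both families are clamped. The adapted knots equal $\tau_i/(\lambda K^2)$ for $i\le K/8$, and by (7) the added term has first and second differences $O(K^{-2})$. So by Theorem 1, for large $K$ both families satisfy
$$h_i\equiv t_i-t_{i-1}\asymp\frac{\min(i,K+1-i)}{K^2}\quad(1\le i\le K),\qquad t_{i+1}-2t_i+t_{i-1}=O(K^{-2})\quad\text{(all }i).\tag{9}$$
On $I_i=[t_{i-1},t_i]$, each active $B_l$ has $b_l\asymp h_i$, support of length $O(h_i)$ and $B_l^{(n)}=O(h_i^{-n})$.

**LEMMA 4** *Uniformly over $\mathcal F_n$, the integrated squared bias for the plain knots is $O(K^{-4})$ if $n=0$ and $O(K^{-2})$ if $n=1$. For the adapted knots it is $O(K^{-4})$ if $n=1$ and $O(K^{-2}\log K)$ if $n=2$.*

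*Proof* Since $P$ has a double zero at $1$, $Lt_i$ is a combination of second differences, so $u_1=O(K^{-2})$. For $n=0$, a linear Taylor expansion on $I_i$ gives
$$Tf-f=f'(t_i)u_1+O(h_i^2)=O(K^{-2}).$$

Now let $n=1$ or $2$, and put $p(x)=(x-t_i)^2$. A quadratic Taylor expansion gives, on $I_i$,
$$(Tf-f)^{(n)}=f'(t_i)u_1^{(n)}+\tfrac12f''(t_i)(Tp-p)^{(n)}+O(h_i^{3-n}).\tag{10}$$
Since $\sum_lB_l^{(n)}=0$, only differences between active coefficients matter in the first two terms.

By (F1) and (F2), the $l$th coefficient of $Tp-p$ is a quadratic form in the numbers $t_j-t_i$. It equals $mh_i^2/6$ when $t_j-t_i=(j-i)h_i$. By (9), it is therefore $mh_i^2/6+O(K^{-2}h_i)$ for every active $l$. Hence the second and third terms of (10) are $O(K^{-2}h_i^{1-n})$.

For the first term, consider $K/9\le i\le8K/9$. Here $t_i$ is a function of $i/K$ with uniformly bounded third derivative, to which the adapted knots add $K^{-2}\chi(i/K)\omega_i$ and its mirror image. Since $L\omega=0$ and $\chi(i/K)$ changes by $O(1/K)$ in $m$ steps,
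$$Lt_{i+1}-Lt_i=O(K^{-3})=O(K^{-2}h_i).$$
Outside this range, $Lt_i$ is constant at each end for the adapted knots. The same is true for the plain knots, apart from $m$ indices at each end.

For the adapted knots, (10) is thus $O(K^{-2}h_i^{1-n})$, and the integrated squared bias is $O(K^{-4}\sum h_i^{3-2n})$, as claimed. For the plain knots and $n=1$, there is in addition a bias $O(1)$ on a set of length $O(K^{-2})$. ■

We turn to lower bounds. Since $u_1(0)=\varepsilon$ and $\int u_1=0$, we have
$$\varepsilon\le\|u_1'\|\quad(n\ge1),\qquad \delta\equiv\|u_1'\|_\infty\le C(\varepsilon+\|u_1''\|)\quad(n\ge2).\tag{11}$$
Lemmas 5 and 6 concern a succession of knot sequences with $H\to0$.

**LEMMA 5** *Suppose that $n\ge1$, the knots are clamped, and either $\|u_1'\|^2=o(\varepsilon)$ or $\delta\to0$. Then $t_i/t_1\to\tau_i$ for each $i$, and $m\le11$.*

*Proof* Either hypothesis gives $u_1-\varepsilon=o(\varepsilon)$ uniformly on $[0,R\varepsilon]$, for every $R$. Recall that $t_1=(m+1)\varepsilon$. If $t_j/t_1\to\tau_j$ for all $j<i$, then (F3) gives $Lt_i=\varepsilon+o(\varepsilon)$. Solving (1) for $t_i$ extends the convergence to $j=i$. The limit is nondecreasing, so $m\le11$ by Theorem 1. ■

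**LEMMA 6** *Let $n\ge2$, and let the knots be clamped or not. It is impossible that both $\delta\to0$ and $\int_0^{R\varepsilon}(u_2'')^2=o(\varepsilon)$ for every $R$.*

*Proof* Suppose that both hold. Put $s_i=t_i/\varepsilon$, and let $S_i$ and $Z_i$ refer to the sequence $s$.

The density $\mathcal K(0,\cdot)$ is a nonnegative polynomial of degree less than $m$ on $[0,t_1]$. By equivalence of norms on such polynomials, its mean $\varepsilon$ is at least $ct_1$. Thus $s_1\le C$.

Since $U_1(x)=\varepsilon x+O(\delta x^2)$, Lemma 1 and (F3) give, for each fixed $i\ge m$,
$$S_i=(m^2-1)\bar s_i+O(\delta s_i^2).\tag{12}$$
As $S_i\ge\frac12(s_i-s_{i-m+1})^2$, it follows for small $\delta$ that $s_i\le2s_{i-m+1}+C$. So each $s_i$ stays bounded. As $S_m\le ms_m^2$ and $\bar s_m\ge s_m/m>0$, it also follows that $s_m\ge c$. Along a diagonal subsequence every $s_i$ converges. By (12), the limit satisfies the hypotheses of Lemma 3 with $\kappa=m^2-1$.

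Taylor's formula and the Cauchy–Schwarz inequality give
$$U_2(x)=u_2(0)x+\tfrac12u_2'(0)x^2+o(\varepsilon^3)$$
uniformly on $[0,R\varepsilon]$. By Lemma 1, (F2) and (F3), there are numbers $A,A'$, depending on the knot sequence but not on $i$, such that for each fixed $i\ge m$
$$\frac{2\bar s_iS_i}{m^2-1}-\frac{4Z_i}{(m^2-1)(m^2-4)}=A\bar s_i+A'\Big(\bar s_i^{\,2}-\frac{S_i}{m(m-1)}\Big)+o(1).$$
The limits of $\bar s_m$ and $\bar s_{m+1}$ are positive and distinct. In view of (12), the equations for $i=m$ and $i=m+1$ then have a nonsingular limiting matrix, so $A$ and $A'$ converge. In the limit, $Z_i$ is therefore a fixed combination of $\bar s_i$ and $\bar s_i^{\,2}$. This contradicts Lemma 3. ■

For clamped knots, the oscillating term in (7) produces an additional logarithm.

**LEMMA 7** *If $n=2$, $4\le m\le11$ and the knots are clamped, then for small $\varepsilon$,*
$$\|u_1''\|^2+\|u_2''\|^2\ge c\,\varepsilon\log(1/\varepsilon).$$

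*Proof* We may assume that $\|u_1''\|^2\le\varepsilon\log(1/\varepsilon)$, so that $\delta\le\varepsilon^{1/3}$ by (11). Put $s_i=t_i/t_1$ and $\ell=\lfloor\varepsilon^{-\nu}\rfloor$, where $0<\nu<1/12$ will be fixed below.

By (F3), $|L(s-\tau)_i|\le C\delta s_{i-1}$. The sequence $s-\tau$ vanishes for $i\le0$, and the $l$th Taylor coefficient of $1/P$ is $O(l+1)$. Hence $|s_i-\tau_i|\le C\delta i^2s_i$. For $i\le\ell+3$ this gives
$$s_i\le2\tau_i,\qquad |s_i-\tau_i|\le C\delta i^4=o(1).\tag{13}$$
In particular these knots lie below $1$, so $K>\ell+3$.

The B-spline coefficients $\Gamma_i$ of $u_2''=U_2'''$ are obtained from the sequence $\Lambda_i(U_2)$ in (5) by the three operations
$$c_i\mapsto\frac{r\,(c_{i+1}-c_i)}{t_{i+1}-t_{i+1-r}},\qquad r=m,\ m-1,\ m-2 .\tag{14}$$
Thus $\Gamma_i$ is a rational function of $t_{i-m+1},\dots,t_{i+3}$, homogeneous of degree zero.

We first evaluate it at $\tau$. By (4), $S_i=(m-1)\bar\tau_i$. The composition (14) annihilates the coefficient sequences of $e_1$ and $e_2$, so by (F2) it annihilates $\bar\tau_i$ and $\bar\tau_i^{\,2}$. By Lemma 2, what remains of (5) is a nonzero multiple of $i^2\bar\omega_i$, plus $O(i)$.

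Each denominator in (14) equals $2\lambda ri+O(1)$. Let $\Delta$ denote the forward difference. For a bounded sequence $\psi$, each operation therefore takes $i^k\psi_i+O(i^{k-1})$ to $i^{k-1}\Delta\psi_i/(2\lambda)+O(i^{k-2})$. Hence
$$\Gamma_i(\tau)=\gamma\,\frac{\Delta^3\bar\omega_i}i+O(i^{-2}),\qquad\gamma\ne0 .\tag{15}$$

For $m\le i\le\ell$, the variables in $\Gamma_i(s)$ are $O(i^2)$ and the factors of its denominator are bounded below. So (13) gives $\Gamma_i(s)-\Gamma_i(\tau)=O(\delta i^{d})$ for some $d\ge4$ depending only on $m$. With $\nu=1/(3d+6)$ this error is $O(i^{-2})$, and (15) holds for $s$ as well.

The B-spline belonging to $\Gamma_i$ has support of length $\asymp\varepsilon i$. By (F3),
$$\|u_2''\|^2\ge c\,\varepsilon\sum_{i=m}^\ell i\,\Gamma_i(s)^2=c\,\varepsilon\Big(\gamma^2\sum_{i=m}^\ell\frac{(\Delta^3\bar\omega_i)^2}i+O(1)\Big).$$
By Lemma 2, $\Delta^3\bar\omega_i$ is a real trigonometric sum that is not identically zero. Its square is a positive constant plus a sequence with bounded partial sums. The last sum is therefore of order $\log\ell\asymp\log(1/\varepsilon)$. ■

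## 7. Integrated variance

We bound the variance and then combine the estimates.

**LEMMA 8** (a) *For the plain and adapted knots, the integrated variance is $O(K/N)$ if $n=0$ and $O(K^{4n}/N)$ if $n\ge1$, uniformly over $\mathcal F_n$.*

(b) *For any knots, $n\ge1$ and small $\varepsilon$, the integrated variance at $f=1$ is at least $c\,\varepsilon^{-2n}/N$.*

*Proof* (a) For $x\in I_i$, the function $\partial_x^n\mathcal K(x,\cdot)$ is $O(h_i^{-n-1})$ and is supported on an interval of length $O(h_i)$. The integrated variance is thus $O(N^{-1}\sum h_i^{-2n})$, and (9) gives the result.

(b) Since $T1=1$, the integrated variance is $V/N$, where $V=\iint(\partial_x^n\mathcal K)^2$. Let $g$ be the image under $T$ of the indicator of $[0,2\varepsilon]$. Then $g\ge0$ and $\int g=2\varepsilon$, and Markov's inequality gives $g(0)\ge\frac12$. Sobolev's inequality on $[0,\ell]$, for $\ell\le1$, reads
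$$|g(0)|\le C_n\Big(\ell^{-1}\int_0^\ell|g|+\ell^{\,n-1/2}\|g^{(n)}\|\Big).$$
Taking $\ell=8C_n\varepsilon$ gives $\|g^{(n)}\|^2\ge c\,\varepsilon^{1-2n}$. On the other hand, $\|g^{(n)}\|^2\le2\varepsilon V$ by the Cauchy–Schwarz inequality. ■

*Proof of Theorems 2, 3 and 4(a), (b)* The upper bounds in Theorem 2 follow from Lemmas 4 and 8(a) with these choices.

| Case | Knots | Order of $K$ | Order of the bound |
|---|---|---|---|
| $n=0$ | plain | $N^{1/5}$ | $K^{-4}+K/N$ |
| $n=1$, $m\le11$ | adapted | $N^{1/8}$ | $K^{-4}+K^4/N$ |
| $n=1$, $m\ge12$ | plain | $N^{1/6}$ | $K^{-2}+K^4/N$ |
| $n=2$, $m\le11$ | adapted | $(N\log N)^{1/10}$ | $K^{-2}\log K+K^8/N$ |

In the remaining cases, $K=1$ gives bounded risk.

For $n=0$ the lower bound is classical: no estimator has maximum MISE over $\mathcal F_0$ of smaller order than $N^{-4/5}$ [15].

Now let $n\ge1$. For a small fixed $\eta>0$, the class $\mathcal F_n$ contains $1$ and the three densities $1+\eta(g-\int g)$ with $g=e_1$, $e_2$ and $\exp$. Put
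$$\beta^2=\|u_1^{(n)}\|^2+\|u_2^{(n)}\|^2 .$$
The integrated squared biases at the linear and quadratic densities add up to $\eta^2\beta^2$.

If $n\ge3$ and $H\to0$, then $\|u_k\|_\infty\le2mH\to0$. If $\beta$ were bounded along a subsequence, compactness of the Sobolev embedding into $C^2[0,1]$ would give $u_1,u_2\to0$ in $C^2[0,1]$. This contradicts Lemma 6, which proves Theorem 4(b).

For the other assertions it suffices to consider knots whose risk tends to zero, possibly along a subsequence of $N$. Then $H\to0$, because $\hat f_N^{(n)}$ is a polynomial of degree less than $m$ between knots, whereas the $L_2$ distance from $\exp$ to such polynomials is bounded below on subintervals of a given length. Hence $\varepsilon\to0$, and Lemma 8(b) gives
$$\text{risk}\ge c\,(\beta^2+\varepsilon^{-2n}/N).\tag{16}$$
For $n\ge3$ this contradicts Theorem 4(b), so $R_n^*(N)\ge c$.

Let $n=1$. By (11) and (16), the risk is at least $c(\varepsilon^2+\varepsilon^{-2}/N)\ge cN^{-1/2}$. If it is $o(N^{-1/3})$, then (16) gives $\varepsilon N^{1/3}\to\infty$ and $\beta^2=o(\varepsilon)$. For clamped knots, Lemma 5 now yields Theorem 3, and with it the lower bound for $m\ge12$.

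Let $n=2$. By (11) and (16), $\delta\to0$. If the risk were $o(N^{-1/5})$, then (16) would give $\beta^2=o(\varepsilon)$, contrary to Lemma 6. This completes Theorem 4(a). For clamped knots, Lemma 5 again yields Theorem 3 and the lower bound for $m\ge12$.

Finally, for clamped knots with $n=2$ and $m\le11$, Lemma 7 and (16) give
$$\text{risk}\ge c\{\varepsilon\log(1/\varepsilon)+\varepsilon^{-4}/N\}\ge cN^{-1/5}(\log N)^{4/5}.$$
The last inequality follows by comparing $\varepsilon$ with $(N\log N)^{-1/5}$. ■

Theorem 4(c) is proved in Appendix B.

## 8. Discussion

For the density itself, quadratically graded knots give the optimal rate while keeping the estimate a probability density. For every derivative, Theorem 4 shows that knot placement falls short of the rate $N^{-4/(2n+5)}$ of Masri and Redner, so their correction terms cannot be replaced in this way.

The threshold between orders 11 and 12 comes from a single gap in the sequence $\tau$. For $m=11$ we have $\tau_{11}-\tau_{10}\approx1.03$ but $\tau_{12}-\tau_{11}\approx0.04$, and for $m=12$ the corresponding gap is negative. Low orders therefore seem preferable in practice.

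We have not determined whether exterior knots move this threshold, or whether they remove the logarithm for any $m\ge5$. Knots chosen from the data and semi-infinite intervals are also outside our results.

## Appendix A

### The increments of the knot sequence

*Proof of Theorem 1* The definition of $\tau$ gives
$$\sum_{i\ge0}(\tau_{i+1}-\tau_i)z^i=\frac{m-1}{P(z)},$$
which we expand in partial fractions.

Write $P=(1-z)^2P_0$. The polynomial $P_0$ is palindromic of degree $m-2$, with $P_0(1)=m(m^2-1)/6$ and $P_0'(1)/P_0(1)=(m-2)/2$. So the pole at $1$ contributes $(6i+3m)/(m(m+1))$ to the coefficient of $z^i$.

Next,
$$(1-z)P(z)=(m-1)-(m+1)z+(m+1)z^m-(m-1)z^{m+1}.$$
At $\zeta=\zeta_k$ this gives $\zeta^m=\{(m+1)\zeta-(m-1)\}/\{(m+1)-(m-1)\zeta\}$. Differentiating the identity and substituting for $\zeta^m$, we find
$$-\frac{m-1}{\zeta P'(\zeta)}=\frac{(m+1)-(m-1)\zeta}{m(m+1)(1-\zeta)}=\frac{m+\mathrm i\cot(\theta_k/2)}{m(m+1)} .$$
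The pole at $\zeta$ contributes this number times $\zeta^{-i}$. Summing and taking real parts gives (3).

The increments with $i<m$ are positive because $\tau_i=\rho^{i-1}$ for $1\le i\le m$. By (2),
$$\tau_{m+1}-\tau_m=\frac{2\rho^{m-1}-(m+1)}{m-1}.$$
The number $\rho^{m-1}$ increases with $m$ to $e^2<7.5$. It equals $3$ at $m=2$, exceeds $5$ at $m=5$, exceeds $6$ at $m=10$, and is less than $6.4$ at $m=13$. Hence this increment is positive for $m\le11$ and negative for $m\ge12$.

Finally, $|\cot(\theta_k/2)|<\cot(\pi/m)<m/\pi$, so each term of the sum in (3) has modulus less than $\sqrt{1+\pi^{-2}}<1.05$. For $m\le11$ and $i\ge m+1$, the right side of (3) is therefore at least $9+6/11-9(1.05)>0$. ■

## Appendix B

### Cubic splines with exterior knots

*Proof of Theorem 4(c)* Let $m=4$. On the half-line, take the knots $y_i=5i(i+1)-4$ for $i\ge1$, which begin $6,26,56,96$. Take exterior knots $y_0=-p$, $y_{-1}=-q$ and $y_{-2}=y_{-3}=-r$. We choose $0<p<q<r$ so that every coefficient $d_l$ of $u_1$ equals $20/3$. For $l\ge5$ this holds automatically, since $d_l=Ly_l$.

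Put $\psi(s)=s^4/\{(s+6)(s+26)(s+56)\}$, and let $[p,q]$ denote a divided difference. Computing the truncated means $\mu_l(e_1)$ from the truncated power representation, the conditions for $l=1,4,3$ become
$$p+q+r=16.4,\qquad \frac{184}{1-\psi(p)/(p+96)}-p=180,$$
$$\frac{88-p-q+[p,q](s\psi(s))}{1-[p,q]\psi}=\frac{5(52-p)}3 .$$
The function $\psi$ is increasing for $s>0$, and
$$\psi(4)>0.0142,\quad \psi(4.1)<0.0155,\quad \psi(5)>0.0300,\quad \psi(6.1)<0.0575 .$$

The left side of the second equation exceeds $180$ at $p=4$ and is below $180$ at $p=4.1$. So there is a root $p\in(4,4.1)$, and for it the right side of the third equation lies in $(79.8,80)$. The left side of the third equation exceeds $78.9/0.9855>80$ at $q=5$, and is below $78.05/0.9783<79.8$ at $q=6.1$. So there is a root $q\in(5,6.1)$. The first equation then gives $r>6.2>q$.

The window $(6,26,56,96)$ has mean $46$ and $S=4600$. By (5) and (6),
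$$\sum_{l\le4}b_l\Big(d_l-\frac{20}3\Big)=\frac{4600}{15}-\frac{20}3\cdot46=0 .$$
Hence $d_2=20/3$ as well.

Now use (8) for $i\ge1$ with $y_i/5$ in place of $\tau_i/\lambda$. Put $t_i=y_i/(5K^2)$ for $i\le0$, and reflect at the right endpoint. Then $u_1$ is constant in each end zone, that is, wherever all the knots involved have $\chi=1$.

For quadratic knots, (F1) and (F2) show that the $l$th coefficient of $u_2$ is an affine function of the mean of the inner knots of $B_l$. So $u_2''=0$ in the end zones, except on four intervals at each end. These have length $O(K^{-2})$, and on them $u_2''=O(1)$ by scaling.

Outside these intervals, (10) is $O(K^{-1})$, the middle range being estimated as in Lemma 4. The integrated squared bias is therefore $O(K^{-2})$. The proof of Lemma 8(a) applies unchanged and gives integrated variance $O(K^8/N)$. Taking $K\asymp N^{1/10}$ gives risk $O(N^{-1/5})$, which matches Theorem 4(a). ■
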